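# A DIFFERENTIABLE EXACT PENALTY FUNCTION FOR ANALYTIC PROGRAMS WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct a penalty function with a locally Lipschitz gradient that is exact even when the program has no Lagrange multipliers. It has finitely many auxiliary variables. Its value is computed from derivatives of the data at one point and the largest eigenvalue of one symmetric matrix. Suppose that the objective and constraints are real analytic and that a solution exists. If the order of the derivatives, the radius of a ball and the penalty parameter are chosen, in turn, sufficiently large, then the minimum of the function over the ball is the optimal value, and every minimizer yields a global solution. No constraint qualification, convexity or second order condition is assumed. For polynomial data a polynomial weight replaces the ball, and one formula with a single penalty parameter serves all solvable programs of given dimensions and degree. The order needed is at most exponential in the number of variables, and can be that large. Order one suffices for affine and linear complementarity constraints. Exactness refers to global minimizers, and the function may have other local minimizers.

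AMS Subject Classifications: 90C30, 90C46, 90C23, 90C33

Key Words: Nonlinear programming, exact penalty functions, degenerate constraints, Lagrange multipliers, complementarity constraints

## 1. Introduction

The theory of exact penalty functions rests on Lagrange multipliers. The nondifferentiable $\ell_1$ penalty can be exact only at a solution that has multipliers [9]. The differentiable exact penalties of Fletcher [14], Di Pillo and Grippo [10] and their successors [1,12,13,27] ask for more, namely linear independence, nondegeneracy or constant rank conditions on the constraint gradients. The function of Huyer and Neumaier [18] is smooth except on the face where the solutions lie, and its exactness reduces to that of a nonsmooth penalty [11]. For analytic data Warga [26] obtained exactness with no qualification at all (see also [22]), but by means of a fractional power of the constraint violation, which is in general not even Lipschitz continuous. We show here that a Lipschitz gradient can be had in the same generality. We know of no earlier differentiable penalty function, computed from derivatives at a point, that is exact for programs without multipliers.

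Our point of departure is the dual penalty of Han and Mangasarian [16],

$$L(x,u)-\frac{\gamma}{2}\|\nabla_xL(x,u)\|^2,\qquad L(x,u):=f(x)+u^Tg(x).$$

They observed that when stationarity of the Lagrangian is itself imposed as a constraint, the multiplier of that constraint vanishes, so that a smooth penalty can enforce it with a finite parameter. Their exactness results need a Karush-Kuhn-Tucker (KKT) point and a positive definite Hessian of $L$ in $x$. We remove each requirement by a separate device.

The first device is visible in the problem

$$\text{minimize } x\quad\text{subject to}\quad x^2\le 0.$$

The solution $0$ has no multiplier. However, the curves $x(t)=-t^2/2$ and $u(t)=t^{-2}$ satisfy $\nabla_xL=0$, and $u(t)x(t)^2\to0$ as $t\to0$. We therefore let $x$ be a polynomial in $t$, let $u$ have a pole, and take as a new Lagrangian the *constant term* of $L(x(t),u(t))$. This is an ordinary function of finitely many coefficients. Every local solution of an analytic program extends to a stationary point of such a function (Theorem 2).

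The new Lagrangian has degenerate stationary points, and penalizing the squared norm of its gradient is not exact (Remark 1). The second device is to measure that gradient by the largest eigenvalue of a bordered matrix. This measure has a locally Lipschitz gradient however the rank of the Hessian varies (Theorem 3), and it is large enough to give exactness (Theorem 4).

Several ingredients have a history. The penalty path in the proof of Theorem 2 is the usual route to sequential optimality conditions, such as the complementary approximate KKT condition of [2]. What we add is that, for analytic data, the sequence can be replaced by a stationary point of one explicit finite-dimensional function. Multiplier rules involving higher derivatives are given in [3,8] under higher order regularity assumptions, which we do not make. Removing degeneracy by adding variables is also the idea of Ramana's dual of a semidefinite program [24] and of deflation for singular equations [20]. Bordered eigenvalue problems are used in [4] to compute steps, and our eigenvalue plays a role similar to the value of the modified Gauss-Newton model of [23].

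Section 2 treats analytic programs. It relates the stationary points and minimizers of the penalty function to the program and gives a gradient algorithm. Section 3 obtains sharper results for polynomial programs and for linear complementarity constraints.

The notation is as follows. Vectors are columns, $\|\cdot\|$ is the Euclidean or spectral norm, $v_+$ has components $\max\{v_i,0\}$, and $s\circ s$ has components $s_i^2$. The gradient of a scalar function is a column, and the Jacobian of a vector function has one row for each component. The coefficient of $t^j$ in the Taylor series at $0$ of $\varphi(t)$ is $[t^j]\varphi(t)$. Order symbols in $t$ or $\tau$ refer to the limit $0$. The letter $c$ denotes positive constants that may change from one occurrence to the next.

We use two published facts about semianalytic sets, that is, sets described locally by finitely many analytic equations and inequalities.

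**Curve selection** [5,21]. If $S$ is semianalytic and $\bar z$ lies in its closure, there is a curve $z(\tau)$, analytic near $0$, with $z(0)=\bar z$ and $z(\tau)\in S$ for all small $\tau>0$.

**Gradient inequality** ([21], [7, Theorem 3.1]). If $\varphi$ is continuously differentiable with a semianalytic graph and $\nabla\varphi(\bar z)=0$, then $|\varphi(z)-\varphi(\bar z)|\le c\|\nabla\varphi(z)\|$ for all $z$ near $\bar z$. This is a weak form of the Łojasiewicz inequality.

## 2. The General Nonlinear Programming Problem

Let $f:R^n\to R$ and $g:R^n\to R^m$ be real analytic, and consider

$$\underset{x\in R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x)\le0. \tag{1}$$

Since no constraint qualification will be used, an equation may be entered as two inequalities.

Fix an integer $k\ge0$, called the *order*. The variable of the penalty problem is

$$z=(x,\xi^1,\dots,\xi^{2k},\eta^0,\dots,\eta^{2k},s),\qquad x,\xi^j\in R^n,\quad \eta^j,s\in R^m.$$

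With it we associate the polynomials $X(t):=x+\sum_{j=1}^{2k}\xi^jt^j$ and $Y(t):=\sum_{j=0}^{2k}\eta^jt^j$, and the multipliers $u_i(t):=t^{-2k}Y_i(t)^2\ge0$. The constant term of $L(X(t),u(t))$ is the analytic function

$$L_k(z):=f(x)+[t^{2k}]\sum_{i=1}^mY_i(t)^2g_i(X(t)). \tag{2}$$

For a fixed scale factor $\delta>0$, which matters only in Theorems 5 and 6, let

$$r(z):=\delta\begin{pmatrix}\nabla L_k(z)\\ g(x)+s\circ s\end{pmatrix},\qquad J(z):=\nabla r(z), \tag{3}$$

$$\sigma(z):=\text{largest eigenvalue of }\begin{bmatrix}0&r(z)^T\\ r(z)&-J(z)J(z)^T\end{bmatrix}. \tag{4}$$

The penalty function is

$$P(z,\gamma):=L_k(z)+\gamma\,\sigma(z). \tag{5}$$

It involves only the derivatives at $x$ of $f$ up to order $2$ and of $g$ up to order $2k+2$. We call $z$ a *lift of $x$ of order $k$* if its first block is $x$ and $r(z)=0$.

Differentiating (2) gives

$$\frac{\partial L_k}{\partial \xi^j}=[t^{2k-j}]\sum_iY_i^2\,\nabla g_i(X),\qquad \frac{\partial L_k}{\partial\eta^j_i}=2\,[t^{2k-j}]\,Y_i\,g_i(X).$$

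The derivative in $x$ is the first expression with $j=0$, plus $\nabla f(x)$. Hence $r(z)=0$ if and only if $g(x)+s\circ s=0$ and

$$t^{2k}\nabla f(x)+\sum_iY_i(t)^2\nabla g_i(X(t))=O(t^{2k+1}), \tag{6}$$

$$Y_i(t)\,g_i(X(t))=O(t^{2k+1}),\qquad i=1,\dots,m. \tag{7}$$

For $k=0$ these are the KKT conditions with multipliers $(\eta_i^0)^2$. The meaning of a lift of any order is given next.

**Theorem 1** (Properties of lifts)

Let $z$ be a lift of $x$. Then $x$ is feasible, $L_k(z)=f(x)$, and

$$\nabla_xL(X(t),u(t))=O(t),\qquad u_i(t)g_i(X(t))=O(t),\quad i=1,\dots,m. \tag{8}$$

If $f$ and $g$ are convex, then $x$ solves (1).

**Proof**

Feasibility follows from $g(x)=-s\circ s$. By (7), $Y_i^2g_i(X)=O(t^{2k+1})$, which gives $L_k(z)=f(x)$ and the second part of (8). Dividing (6) by $t^{2k}$ gives the first part. In the convex case, uniformly for $x'$ in a bounded set,

$$L(x',u(t))\ \ge\ L(X(t),u(t))+\nabla_xL(X(t),u(t))^T(x'-X(t))\ \ge\ f(x)-c|t|. \tag{9}$$

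For feasible $x'$ the left side is at most $f(x')$. Now let $t\to0$. □

We turn to the multiplier rule on which everything else depends.

**Theorem 2** (Existence of lifts)

For every local solution $\bar x$ of (1) there is an integer $\nu\ge0$ such that $\bar x$ has a lift of order $\nu$ and a lift of each order $k\ge\nu(\nu+1)$.

**Proof**

Fix any $a\in R^n$. The choice $a=0$ would do here, and another will be made in Section 3. Let $D$ be a closed ball centered at $\bar x$ on whose feasible points $f\ge f(\bar x)$. For $\varepsilon>0$ let $x_\varepsilon$ minimize over $D$ the function

$$f(x)+\|x-\bar x\|^2+\varepsilon a^T(x-\bar x)+\frac1{2\varepsilon}\|g(x)_+\|^2 .$$

The minimum is at most $f(\bar x)$. Thus every accumulation point $\hat x$ of $x_\varepsilon$ as $\varepsilon\to0$ is feasible and satisfies $f(\hat x)+\|\hat x-\bar x\|^2\le f(\bar x)$. It follows that $x_\varepsilon\to\bar x$, and $x_\varepsilon$ is interior to $D$ for small $\varepsilon$.

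Along some sequence $\varepsilon\to0$ the set $I$ of constraints violated at $x_\varepsilon$ is constant. So $(\bar x,0)$ is in the closure of the semianalytic set of pairs $(x,\varepsilon)$ that satisfy $\varepsilon>0$, $g_i(x)>0$ for $i\in I$, and

$$\varepsilon\big(\nabla f(x)+2(x-\bar x)+\varepsilon a\big)+\sum_{i\in I}g_i(x)\nabla g_i(x)=0, \tag{10}$$

$$\sum_{i\in I}g_i(x)^2\le2\varepsilon\big(f(\bar x)-f(x)-\varepsilon a^T(x-\bar x)\big). \tag{11}$$

Curve selection gives an analytic curve $(x(\tau),\varepsilon(\tau))$ that starts at $(\bar x,0)$ and lies in this set for small $\tau>0$. Put $v_i(\tau):=g_i(x(\tau))/\varepsilon(\tau)$ for $i\in I$, and $v_i:=0$ otherwise. These functions are meromorphic at $0$. By (10) and (11),

$$\nabla f(x(\tau))+\sum_iv_i(\tau)\nabla g_i(x(\tau))=O(\tau), \tag{12}$$

$$\varepsilon(\tau)\|v(\tau)\|^2=\|v(\tau)\|\,\|g_I(x(\tau))\|=O(\tau). \tag{13}$$

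Let $\nu$ be the least nonnegative integer for which $\tau^\nu v(\tau)$ is analytic. Then

$$g_i(x(\tau))=O(\tau^{\nu+1}),\qquad i\in I. \tag{14}$$

For $\nu\ge1$ this follows from (13), because $\|v\|\ge c\tau^{-\nu}$. For $\nu=0$ it follows from $g_i=\varepsilon v_i$.

Choose an integer $j\ge1$ with

$$\nu j\le k<(\nu+1)j. \tag{15}$$

If $k=\nu$ take $j=1$, and if $\nu=0$ take $j=k+1$. If $\nu\ge1$ and $k\ge\nu(\nu+1)$ take $j=\lfloor k/\nu\rfloor$, for then $j>\nu$ and $k<\nu j+\nu$.

Substitute $\tau=t^{2j}$. For $i\in I$ we have $v_i(\tau)=c_i\tau^{e_i}(1+O(\tau))$ with $c_i>0$ and $e_i\ge-\nu$. Therefore

$$t^{2k}v_i(t^{2j})=c_i\,t^{2(k+je_i)}\big(1+O(t^{2j})\big),\qquad k+je_i\ge0,$$

and this is the square of an analytic function $Y_i(t)$. Let $Y_i:=0$ for $i\notin I$, and let $X(t):=x(t^{2j})$.

Multiplying (12) by $t^{2k}$ gives (6). Since $2j(\nu+1)\ge2k+2$ by (15), relation (14) gives (7). Neither (6) nor (7) is affected when $X$ and $Y$ are truncated at degree $2k$. With $s_i:=\sqrt{-g_i(\bar x)}$ we obtain the lift. □

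The largest eigenvalue of a smooth matrix function is usually not differentiable. The function (4) is an exception because the matrix contains the Jacobian of its own border.

**Theorem 3** (Lipschitz differentiability of $\sigma$)

Let $r$ be any three times continuously differentiable map between Euclidean spaces, with Jacobian $J$, and define $\sigma$ by (4). Then $\sigma\ge0$, with equality exactly where $r=0$. For each $z$ there are vectors $w$ and $p=J^Tw$ such that

$$r=\sigma w+Jp,\qquad \|w\|\le1,\qquad\|p\|^2\le\sigma. \tag{16}$$

The function $\sigma$ is differentiable everywhere, its gradient is Lipschitz on bounded sets, and

$$\nabla\sigma(z)=\frac{2\,(I-T(w))\,p}{1+\|w\|^2},\qquad\text{where } T(b):=\sum_ib_i\nabla^2r_i(z). \tag{17}$$

**Proof**

The Rayleigh quotient of the matrix in (4) at the vector $(1,b)$ is

$$Q(z,b):=\frac{2r^Tb-\|J^Tb\|^2}{1+\|b\|^2}.$$

If $r=0$, the matrix is negative semidefinite and singular, so $\sigma=0$, and we take $w=0$. If $r\ne0$, then $Q>0$ when $b$ is a small positive multiple of $r$, so $\sigma>0$. An eigenvector for $\sigma$ cannot then have first component zero, since $-JJ^T$ has no positive eigenvalue. We write it as $(1,w)$. In both cases

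$$r=(\sigma I+JJ^T)w,\qquad \sigma=r^Tw=\sigma\|w\|^2+\|p\|^2 .$$

This proves (16). The same two equations give, for every $b$,

$$\Delta(b):=\sigma-Q(z,b)=\frac{\sigma\|b-w\|^2+\|J^T(b-w)\|^2}{1+\|b\|^2}. \tag{18}$$

In particular $\sigma(z)=\max_{\|b\|\le1}Q(z,b)=Q(z,w)$.

Now let $z$ and $z+h$ lie in a fixed ball, and let $\|b\|\le1$. We have

$$\nabla_zQ(z,b)=E(b)J^Tb,\qquad E(b):=\frac{2(I-T(b))}{1+\|b\|^2}.$$

The matrix $E(b)$ is bounded and Lipschitz in $b$, uniformly in $z$. Let $G(z):=E(w)p$, which is the right side of (17). By (16) and (18),

$$\begin{aligned}\|\nabla_zQ(z,b)-G(z)\|&=\|E(b)J^T(b-w)+(E(b)-E(w))p\|\\&\le c\big(\|J^T(b-w)\|+\sqrt\sigma\,\|b-w\|\big)\le c\sqrt{\Delta(b)} .\end{aligned}$$

The second derivatives of $Q$ in $z$ are uniformly bounded, so

$$\begin{aligned}Q(z+h,b)&\le\sigma(z)+G(z)^Th-\Delta(b)+c\sqrt{\Delta(b)}\,\|h\|+c\|h\|^2\\&\le\sigma(z)+G(z)^Th+c\|h\|^2 .\end{aligned}$$

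We maximize over $b$ to bound $\sigma(z+h)$ from above. From below,

$$\sigma(z+h)\ge Q(z+h,w)\ge\sigma(z)+G(z)^Th-c\|h\|^2.$$

Thus the remainder $R(z,h):=\sigma(z+h)-\sigma(z)-G(z)^Th$ satisfies $|R(z,h)|\le c\|h\|^2$, and $\nabla\sigma=G$. Finally,

$$(G(z')-G(z))^Th=R(z,z'-z+h)-R(z,z'-z)-R(z',h).$$

Taking $h$ parallel to $G(z')-G(z)$, of length $\|z'-z\|$, and enlarging the ball as needed, we get $\|G(z')-G(z)\|\le c\|z'-z\|$. □

So $P$ has a locally Lipschitz gradient on the whole space. Away from the lifts $\sigma=r^T(\sigma I+JJ^T)^{-1}r$, which shows that (5) penalizes the squared residual as in [16], but in a variable metric. We can now prove the main result.

**Theorem 4** (Exactness of $P$)

(a) If $\bar z$ is a lift of $\bar x$, then

$$|L_k(z)-f(\bar x)|\le c\,\sigma(z)\quad\text{for all $z$ near }\bar z. \tag{19}$$

Hence $\bar z$ is a local minimizer of $P(\cdot,\gamma)$ for all large $\gamma$.

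(b) Let (1) have a solution, with optimal value $f^*$. Let $B$ be a compact set that contains a lift of order $k$ of some solution. By Theorem 2, for every sufficiently large $k$ all sufficiently large balls about the origin qualify. Then there is a finite $\gamma_0$ such that

$$P(z,\gamma)\ge f^*+(\gamma-\gamma_0)\,\sigma(z)\qquad\text{for all }z\in B\text{ and }\gamma\ge\gamma_0. \tag{20}$$

For $\gamma>\gamma_0$ the minimum of $P(\cdot,\gamma)$ on $B$ is $f^*$, and the minimizers are exactly the lifts in $B$ of the global solutions of (1).

**Proof**

(a) Write $\sigma=\sigma(z)$ and $z':=z-p$, with $p$ as in (16). Since $\|p\|^2\le\sigma$ and $\sigma(\bar z)=0$, the point $z'$ tends to $\bar z$ with $z$. By Taylor's theorem and (16),

$$\|r(z')\|\le\|r(z)-J(z)p\|+c\|p\|^2\le c\sigma .$$

Hence $\|\nabla L_k(z')\|\le c\sigma$. The gradient inequality for $L_k$ gives $|L_k(z')-L_k(\bar z)|\le c\sigma$, while

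$$|L_k(z)-L_k(z')|\le\|\nabla L_k(z')\|\,\|p\|+c\|p\|^2\le c\sigma.$$

As $L_k(\bar z)=f(\bar x)$ by Theorem 1, (19) follows.

(b) Define

$$\psi(z):=\frac{(f^*-L_k(z))_+}{\sigma(z)}\ \text{ if }\sigma(z)>0,\qquad\psi(z):=0\ \text{ otherwise.} \tag{21}$$

Near a point with $\sigma>0$, the function $\psi$ is bounded by continuity. A point with $\sigma=0$ is a lift of a feasible $\bar x$, so $f(\bar x)\ge f^*$, and $\psi$ is bounded nearby by (19). Thus $\psi$ is locally bounded on the whole space, and $\gamma_0:=\sup_B\psi$ is finite.

This proves (20) where $\sigma>0$. Where $\sigma=0$ we have $P(z,\gamma)=f(x)\ge f^*$, so (20) holds there too. For $\gamma>\gamma_0$ it follows that $P\ge f^*$ on $B$, with equality exactly when $\sigma(z)=0$ and $f(x)=f^*$. By hypothesis $B$ contains such a point. □

For convex programs the sign of the penalty can be reversed. This yields a dual penalty in the sense of [16] that needs neither strong convexity nor a KKT point.

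**Corollary 1** Under the hypotheses of Theorem 4(b), let $f$ and $g$ be convex. Then for all large $\gamma$ the maximum of $L_k-\gamma\sigma$ on $B$ is $f^*$. The maximizers are exactly the lifts in $B$, and each is a lift of a solution of (1).

**Proof**

By Theorem 1, $L_k=f^*$ at every lift. By (19) and compactness, $|L_k-f^*|\le c\sigma$ on $B$. Take $\gamma>c$. □

Every lift is a stationary point of $P(\cdot,\gamma)$ for every $\gamma$, since $\nabla L_k$ and $\nabla\sigma$ both vanish there. The converse holds in a region whose size does not shrink as $\gamma$ grows.

**Theorem 5** (Stationary points of $P$)

Let $B$ be a closed ball, and let $\delta$ be so small that $\sum_i\|\nabla^2r_i(z)\|^2\le\frac14$ on $B$. Then there are positive $\sigma_0$ and $\gamma_1$ such that

$$\|r(z)\|\le\|\nabla_zP(z,\gamma)\|\qquad\text{whenever }z\in B,\ \sigma(z)\le\sigma_0,\ |\gamma|\ge\gamma_1. \tag{22}$$

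In particular, for such $z$ and $\gamma$, the point $z$ is stationary for $P(\cdot,\gamma)$ if and only if it is a lift.

**Proof**

On $B$ we have $\|T(w)\|\le\frac12$, so (17) gives $\|\nabla\sigma\|\ge\frac12\|p\|$.

The graph of $\sigma$ is semianalytic. Indeed, it consists of the pairs $(z,\lambda)$ for which $\lambda I$ minus the matrix in (4) has zero determinant and nonnegative principal minors. We apply the gradient inequality to $\sigma$ at each of its zeros in $B$. By compactness there is $\sigma_0>0$ such that $\sigma\le c\|\nabla\sigma\|$ at all points of $B$ with $\sigma\le\sigma_0$. At these points (16) gives

$$\|r\|\le\sigma+\|J\|\,\|p\|\le c_1\|\nabla\sigma\|$$

for some constant $c_1$. Since $\|\nabla L_k\|\le\|r\|/\delta$, we obtain

$$\|\nabla_zP\|\ge\Big(\frac{|\gamma|}{c_1}-\frac1\delta\Big)\|r\|.$$

Take $\gamma_1:=c_1(1+1/\delta)$. □

**Remark 1**

The eigenvalue $\sigma$ cannot be replaced by $\|r\|^2$. Consider minimizing $x_2$ subject to $x_1^2-x_2\le0$ and $-x_1^2-x_2\le0$, for which $f^*=0$. For any $k$ and small $h>0$ take

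$$X(t)\equiv(h,0),\qquad Y(t)=t^k\Big(\sqrt{\tfrac{1-h}2},\sqrt{\tfrac{1+h}2}\Big),\qquad s=0 .$$

Then $L_k=-h^3$ and $\|r\|=O(h^2)$. So for every $\gamma$ the function $L_k+\gamma\|r\|^2$ falls below $f^*$ arbitrarily near a lift of the solution.

**Remark 2**

Analyticity cannot be weakened to infinite differentiability in Theorem 2. If $f(x)=x$ and $g(x)=e^{-1/x^2}$ with $g(0)=0$, then the only feasible point is $0$, and (6) fails there for every $k$.

**Remark 3**

Theorem 4(a) applies to all lifts, including lifts of KKT points that are not local solutions. A local minimizer of $P$ therefore need not give a local solution of a nonconvex program. Nor does Theorem 5 exclude stationary points with $\sigma>\sigma_0$.

Because its gradient is Lipschitz, $P$ can be minimized with a constant stepsize and a constant penalty parameter.

**Algorithm 1** (Gradient method for $P$)

Let $B$, $\delta$, $\sigma_0$ and $\gamma_1$ be as in Theorem 5. Choose $\gamma\ge\gamma_1$ with $\gamma\sigma_0\ge2(\max_BL_k-\min_BL_k)$, and let $K>0$ be a Lipschitz constant of $\nabla_zP(\cdot,\gamma)$ on $B$. From $z^0\in B$ with $\sigma(z^0)\le\sigma_0/2$ compute

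$$z^{i+1}=z^i-\frac1K\nabla_zP(z^i,\gamma),\qquad i=0,1,\dots$$

**Theorem 6** (Convergence of Algorithm 1)

If the iterates remain in $B$, then $\sum_i\|r(z^i)\|^2<\infty$, and every accumulation point is a lift. Its first block is thus feasible and satisfies (8), and it solves (1) if $f$ and $g$ are convex.

**Proof**

Each step decreases $P$ by at least $\|\nabla_zP(z^i,\gamma)\|^2/(2K)$, so these quantities have a finite sum. From $P(z^i,\gamma)\le P(z^0,\gamma)$ and the choice of $\gamma$ we get $\sigma(z^i)\le\sigma_0$. Now apply (22) and Theorem 1. □

## 3. The Polynomial Programming Problem

In this section $f$ and the $g_i$ are polynomials of degree at most $d\ge1$, unless stated otherwise. We bound the order, exhibit an important class for which it equals one, and remove the compact set from Theorem 4. The bound on the order depends neither on the coefficients nor on the number of constraints.

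**Theorem 7** (Bounds on the order)

(a) In Theorem 2 one can take $2\nu+1\le(2d-1)^n$. In particular every local solution has a lift of each order $k\ge\frac14(2d-1)^{2n}$.

(b) For each $n$ and each even $d$ there is a convex program of degree $d$ whose solution has no lift of order $k$ unless $2k+1\ge d^n$.

**Proof**

(a) We choose the vector $a$ in the proof of Theorem 2. For a given $I$, solving (10) for $a$ defines a morphism from $\mathbb C^n\times(\mathbb C\setminus\{0\})$ to $\mathbb C^n$. Outside a proper algebraic subset of $\mathbb C^n$, its fibers have dimension at most one. Take a real $a$ outside these subsets for all $I$.

The complex solutions of (10) with $\varepsilon\ne0$ then form finitely many curves and points. So for all but finitely many $\varepsilon$, equation (10) has finitely many complex solutions $x$. By Bézout's theorem it has at most $(2d-1)^n$ of them.

By a real analytic change of parameter we may assume that the selected curve has $\varepsilon(\tau)=\tau^e$. We may also assume that $e$ and the exponents occurring in the series $x(\tau)$ have no common divisor $\ell>1$, since otherwise $\tau^\ell$ can serve as the parameter. Then for each $e$-th root of unity $\zeta\ne1$ the series $x(\zeta\tau)-x(\tau)$ is not identically zero. Hence for small $\tau>0$ the $e$ points $x(\zeta\tau)$, $\zeta^e=1$, are distinct. By the identity theorem they all satisfy (10) with $\varepsilon=\tau^e$. Therefore $e\le(2d-1)^n$.

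If $\nu\ge1$, then (13) gives $e-2\nu\ge1$. If $\nu=0$, the bound is trivial. The last assertion follows from $\nu(\nu+1)<\frac14(2\nu+1)^2$.

(b) We use the familiar chain of powers from the study of Łojasiewicz exponents [19]:

$$\text{minimize } -x_1\quad\text{subject to}\quad x_i^d-x_{i+1}\le0\ \ (i<n),\qquad x_n^d\le0 .$$

Its only feasible point is $0$. Suppose that $0$ has a lift of order $k$, and apply (9) at the point $x'_i=h^{d^{i-1}}$, where $0<h\le1$. All constraints but the last vanish at $x'$, and $u_n(t)=O(t^{-2k})$. So there are constants $c_1,c_2>0$ such that, for small $t>0$,

$$-h+c_1t^{-2k}h^{d^n}\ge-c_2t .$$

With $h=2c_2t$ this gives $t\le c\,t^{d^n-2k}$ for all small $t>0$, whence $d^n-2k\le1$. □

Complementarity constraints are a standard source of programs without multipliers [22,25]. When they are linear, the lowest nontrivial order is always enough.

**Theorem 8** (Order one for linear complementarity constraints)

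Let $f$ be analytic. Let each $g_i$ be either affine, or a product $G_iH_i$ of affine functions such that $-G_i$ and $-H_i$ are also components of $g$. Then every local solution $\bar x$ of (1) has a lift of order $1$.

**Proof**

Let $A$ index the constraints active at $\bar x$, and let $A_0\subset A$ index the products both of whose factors vanish at $\bar x$. Define the cone

$$C:=\{h\mid\nabla g_i(\bar x)^Th\le0,\ i\in A\}.$$

For $i\in A_0$ the linear forms $\alpha_i(h):=\nabla G_i^Th$ and $\beta_i(h):=\nabla H_i^Th$ are nonnegative on $C$. Let $C_0$ consist of those $h\in C$ with $\alpha_i(h)\beta_i(h)=0$ for all $i\in A_0$.

If an active product has exactly one factor vanishing at $\bar x$, that factor is constant along every $h\in C$. It follows that for $h\in C_0$ the point $\bar x+\tau h$ is feasible for small $\tau>0$. Hence $\nabla f(\bar x)^Th\ge0$ on $C_0$.

Given $h\in C$, select for each $i\in A_0$ the smaller of the two forms at $h$. Apply Hoffman's error bound [17] to the polyhedral subcone of $C$ on which the selected forms vanish. There are only finitely many selections, so with a constant independent of $h$ we find $h'\in C_0$ such that

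$$\|h-h'\|\le c\sum_{i\in A_0}\min\{\alpha_i(h),\beta_i(h)\}\le c\sum_{i\in A_0}\sqrt{\alpha_i(h)\beta_i(h)} .$$

Consequently, on $C$,

$$\nabla f(\bar x)^Th+\sum_{i\in A_0}\alpha_i(h)\beta_i(h)\ \ge\ \sum_{i\in A_0}\Big(\alpha_i(h)\beta_i(h)-c\sqrt{\alpha_i(h)\beta_i(h)}\Big),$$

and the right side is bounded below. A quadratic function bounded below on a nonempty polyhedron attains its minimum there [15]. Let $\bar h$ minimize the left side over $C$. The constraints of $C$ are linear, and $\nabla g_i(\bar x)=0$ for $i\in A_0$, so there are $\lambda_i\ge0$ with

$$\nabla f(\bar x)+\sum_{i\in A_0}\big(\beta_i(\bar h)\nabla G_i+\alpha_i(\bar h)\nabla H_i\big)+\sum_{i\in A\setminus A_0}\lambda_i\nabla g_i(\bar x)=0. \tag{23}$$

Put $X(t):=\bar x+t^2\bar h$. Let $Y_i(t)$ be $1$ for $i\in A_0$, $t\sqrt{\lambda_i}$ for $i\in A\setminus A_0$, and $0$ otherwise. With $k=1$, the left side of (6) is $t^2$ times the left side of (23), plus $O(t^4)$. Also $g_i(X(t))$ is $O(t^4)$ for $i\in A_0$ and $O(t^2)$ for $i\in A$, which gives (7). Take $s_i:=\sqrt{-g_i(\bar x)}$. □

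For such programs Theorem 4 provides an exact penalty function with a locally Lipschitz gradient in $3n+4m$ variables. A test case is the following example from [25]:

$$\text{minimize } x_1+x_2-x_3\quad\text{subject to}\quad x_3\le4x_1,\ \ x_3\le4x_2,\ \ x_1\ge0,\ \ x_2\ge0,\ \ x_1x_2\le0 .$$

Its solution $0$ is not a KKT point, so the $\ell_1$ penalty of these constraints is not exact for any value of its parameter. A lift of order one is given by $X(t)=t^2(1,1,4)$, $Y(t)=(t/\sqrt2,\,t/\sqrt2,\,0,\,0,\,1)$ and $s=0$.

Our last result reduces every solvable polynomial program to a single unconstrained differentiable minimization.

**Theorem 9** (Unconstrained exact penalty function)

Let $\delta=1$. Given $n$, $m$, $d$ and $k$, there is an integer $q\ge0$ with the following property. Let (1) be any polynomial program of these dimensions and of degree at most $d$ that has a solution. Suppose that each solution has a lift of order $k$, which holds if $k\ge\frac14(2d-1)^{2n}$, or if $k=1$ and the constraints are as in Theorem 8. Then for all sufficiently large $\gamma$ the function

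$$\hat P(z,\gamma):=L_k(z)+\gamma\,(1+\|z\|^2)^q\,\sigma(z) \tag{24}$$

has minimum $f^*$ over the whole space, and the first blocks of its minimizers form exactly the solution set of (1). The gradient of $\hat P(\cdot,\gamma)$ is locally Lipschitz.

**Proof**

The last statement follows from Theorem 3. Let $\psi$ be as in (21), and put $\mu(\rho):=\sup_{\|z\|\le\rho}\psi(z)$. We saw that $\psi$ is locally bounded, so $\mu$ is finite and nondecreasing.

Regard $f^*$ and the coefficients of $f$ and $g$ as free parameters. The relation $\mu=\mu(\rho)$ is expressed by a first order formula over the reals in $\rho$, $\mu$ and these parameters. By the Tarski-Seidenberg theorem [6] it is equivalent to a Boolean combination of sign conditions on finitely many polynomials, which depend only on $n$, $m$, $d$ and $k$. Let $q$ be the sum of their degrees.

Now give the parameters the values of our program, and let $\Pi(\rho,\mu)$ be the product of those polynomials that do not become identically zero. Then $\Pi$ vanishes on the graph of $\mu$. Otherwise all the signs would be constant near a point of the graph, and the graph would contain an open subset of the plane.

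View $\Pi$ as a polynomial in $\mu$. Its coefficients are polynomials in $\rho$ of degree at most $q$, and the leading one is bounded away from zero for large $\rho$. Cauchy's bound on the roots of a polynomial gives $\mu(\rho)\le c\rho^q$ for large $\rho$. Hence for some $\gamma_0$ and all $z$,

$$\psi(z)\le\gamma_0(1+\|z\|^2)^q .$$

As in the proof of Theorem 4 it follows that, for $\gamma>\gamma_0$,

$$\hat P(z,\gamma)\ge f^*+(\gamma-\gamma_0)(1+\|z\|^2)^q\sigma(z)\qquad\text{for all } z.$$

So $\hat P\ge f^*$, with equality exactly at the lifts of solutions. By hypothesis every solution has a lift. □

We have not tested these functions numerically, and the thresholds for $\gamma$ are not given explicitly. By Theorem 7(b) the construction is large for the most degenerate programs. The natural first trial is the class of Theorem 8, where the number of variables is linear in the size of the program.
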